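\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{subroutine}{Subroutine}

\begin{document}
\title{A Short Proof of Linear Convergence for\\ Higher Order Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher order matching pursuit, introduced by Yang, Mehrkanoon and Suykens, learns a tensor by adding one rank-one term per iteration. Its linear convergence for tensor completion and multilinear multitask learning, with the least squares loss or a possibly nonconvex loss, was stated as four theorems with separate proofs. In this paper, we replace them by one theorem, whose proof consists of two chains of inequalities and covers all four updating rules. The approximation ratio of the rank-one selection is also proved, so no earlier result is assumed. Three of the four theorems follow exactly as stated. The remaining one, on least squares multitask learning, lacks a square on the approximation ratio. We prove a sharper form of the corrected bound, prove the printed bound when the singular vectors are exact or sufficiently accurate, and show by an example that the printed bound is false in general.
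\end{abstract}

\section{Introduction}
Tensor completion and multilinear multitask learning (MLMTL) both fit a low rank tensor to linear observations. In the first problem the observations are entries of the tensor, and in the second they are the labels of a family of regression tasks. Higher order matching pursuit (HoMP) \cite{yms} treats both greedily: it selects a rank-one tensor that correlates well with the gradient of the cost function, and combines it with the current iterate.

The main result of \cite{yms} is that the cost decreases by a fixed factor at every iteration. It is proved there four times, once for each combination of problem and loss. The two least squares proofs solve the line search in closed form. The two proofs for general losses go through a Lipschitz estimate for the gradient and a representation of the gradient as a reweighted residual.

In this paper, we work directly with the scalar residuals. Both costs are weighted sums of their losses, and no updating rule does worse than one explicit trial step. It then suffices to sum two inequalities in one real variable. The underlying principle, sufficient decrease combined with gradient domination, is Polyak's \cite{polyak,kns}. What is gained is a shorter route, and Sect.~\ref{sec:related} says which ideas are borrowed.

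The contributions are the following:
\begin{enumerate}
\item One proof of a few lines (Theorem~\ref{th:main}) handles both problems, all the losses and all the updating rules of \cite{yms}.
\item The approximation ratio is obtained by multiplying one-step bounds, for modes of arbitrary sizes (Proposition~\ref{prop:ratio}).
\item Theorems 1, 3, 4 and Corollary 2 of \cite{yms} are recovered as stated. Theorem 2 and Corollary 1 of \cite{yms} are false in their printed generality. We prove corrected versions, and give conditions under which the printed ones hold (Proposition~\ref{prop:printed}).
\end{enumerate}

After the notation in Sect.~\ref{sec:pre}, Sect.~\ref{sec:form} puts the two problems in a common form. Sect.~\ref{sec:mp} recalls the methods, discusses earlier work and treats the selection step. The convergence proof is in Sect.~\ref{sec:lc}, and Sect.~\ref{sec:con} concludes.

\subsection{Preliminaries on tensors}\label{sec:pre}
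The space $\mathbb T=\mathbb R^{n_1\times\cdots\times n_N}$ carries the entrywise inner product and the Frobenius norm $\|\cdot\|_F$. The unfolding $\mathbf A_{(1,2)}$ of $\mathcal A\in\mathbb T$ is the matrix whose $n_1n_2$ rows are indexed by the first two modes and whose columns are indexed by the others. If $N=2$, we let it be the matrix $\mathcal A$ itself. No row or column of a matrix $\mathbf M$ is longer than the spectral norm $\|\mathbf M\|_2$, so
\begin{equation}\label{eq:norms}
\|\mathbf M\|_F^2\leq p\,\|\mathbf M\|_2^2\quad\text{if $\mathbf M$ has at most $p$ rows or at most $p$ columns.}
\end{equation}

\section{A Common Formulation of the Learning Problems}\label{sec:form}
Given a linear map $\Phi:\mathbb T\to\mathbb R^m$ with adjoint $\Phi^*$, data $\mathbf b\in\mathbb R^m$, and weights $0<c_{\min}\leq c_i\leq c_{\max}$, we consider
\begin{equation}\label{eq:cost}
F(\mathcal W)=\sum_{i=1}^m c_i\,\ell\big((\Phi\mathcal W-\mathbf b)_i\big),\qquad\text{where}\quad 0\prec\lambda_{\min}\mathbf I\preceq\Phi\Phi^*\preceq\lambda_{\max}\mathbf I.
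\end{equation}
Of the conditions placed on the loss in \cite[Assumption 1]{yms}, we keep the following.
\begin{assumption}\label{ass:loss}
\begin{enumerate}
\item $0\leq\ell(t)\leq t^2/2$, and $\ell(t)\to\infty$ as $|t|\to\infty$;
\item $\ell$ is differentiable and $\ell'$ is $1$-Lipschitz;
\item $\ell'(t)/t$ has a positive lower bound on every bounded subset of $\mathbb R\setminus\{0\}$.
\end{enumerate}
\end{assumption}
These give the two scalar inequalities that we need. Integrating 2) yields
\begin{equation}\label{eq:upper}
\ell(t+h)\leq\ell(t)+\ell'(t)h+h^2/2.
\end{equation}
By 1), the set $\{t: c_{\min}\ell(t)\leq F(0)\}$ is bounded. Hence 3) and 1) provide a constant $0<q\leq1$ such that
\begin{equation}\label{eq:lower}
\ell'(t)^2\geq q^2t^2\geq 2q^2\ell(t)\quad\text{whenever}\quad c_{\min}\ell(t)\leq F(0).
\end{equation}
For the least squares loss $\ell(t)=t^2/2$, we take $q=1$.

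\subsection{Tensor completion}
Let $\Phi$ list the entries in the observed set $\Omega$, let $\mathbf b=\Phi\mathcal B$ be the observed values, and let $c_i=1$. Then $\Phi\Phi^*=\mathbf I$, so $c_{\min}=c_{\max}=\lambda_{\min}=\lambda_{\max}=1$.

\subsection{Multilinear multitask learning}\label{sec:mlmtl}
The mode-$1$ fibers $\mathbf w^1,\ldots,\mathbf w^T\in\mathbb R^D$ of $\mathcal W$ are the parameters of $T$ tasks. Task $t$ has a sample matrix $\mathbf X^t\in\mathbb R^{m_t\times D}$ and labels $\mathbf y^t$. Its residuals are the entries of $\mathbf X^t\mathbf w^t-\mathbf y^t$, each with weight $1/m_t$. Writing $m_{\min}$ and $m_{\max}$ for the extreme sample sizes, we have
\[
\Phi=\operatorname{diag}(\mathbf X^1,\ldots,\mathbf X^T),\qquad c_{\min}=1/m_{\max},\qquad c_{\max}=1/m_{\min}.
\]
The condition in \eqref{eq:cost} says that every $\mathbf X^t(\mathbf X^t)^\top$ has its eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. This is the hypothesis of \cite[Theorems 2 and 4]{yms}.

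When these matrices may be singular, \cite[Corollaries 1 and 2]{yms} replace the data by
\[
\hat{\mathbf X}^t=\big((\mathbf X^t)^\top\mathbf X^t+\lambda\mathbf I\big)^{1/2}\succ0,\qquad \mathbf z^t=(\hat{\mathbf X}^t)^{-1}(\mathbf X^t)^\top\mathbf y^t,
\]
for a suitable $\lambda\geq0$, and keep the weights $1/m_t$. The resulting cost $\hat G$ is again of the form \eqref{eq:cost}, with $\lambda_{\min},\lambda_{\max}$ bounding the eigenvalues of the $(\hat{\mathbf X}^t)^2$.\footnote{For Corollary 2, the sum in \cite{yms} is printed over $m_t$ rows of $\hat{\mathbf X}^t$ instead of all $D$. Discarding rows replaces $\Phi\Phi^*$ by a principal submatrix, which obeys the same eigenvalue bounds, so that reading is covered too.} For least squares,
\[
\|\mathbf X^t\mathbf w-\mathbf y^t\|^2+\lambda\|\mathbf w\|^2=\|\hat{\mathbf X}^t\mathbf w-\mathbf z^t\|^2+\|\mathbf y^t\|^2-\|\mathbf z^t\|^2,
\]
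so the regularized cost of \cite[Corollary 1]{yms} differs from $\hat G$ by a constant and produces the same iterates.

\section{Higher Order Matching Pursuit}\label{sec:mp}
The methods start from $\mathcal W^{(0)}=0$. At iteration $k\geq0$ they select a rank-one tensor $\mathcal S^{(k)}$ with
\begin{equation}\label{eq:select}
\|\mathcal S^{(k)}\|_F=1,\qquad\langle\nabla F(\mathcal W^{(k)}),\mathcal S^{(k)}\rangle\geq\rho\,\|\nabla F(\mathcal W^{(k)})_{(1,2)}\|_2,
\end{equation}
where $0<\rho\leq1$ is fixed. The next iterate $\mathcal W^{(k+1)}$ is
\begin{enumerate}
\item a minimizer of $F$ on the line $\mathcal W^{(k)}+\mathbb R\,\mathcal S^{(k)}$ (HoMP-LS); or
\item a minimizer of $F$ on $\operatorname{span}\{\mathcal W^{(k)},\mathcal S^{(k)}\}$ (HoRMP-LS); or
\item a minimizer of $F$ on $\operatorname{span}\{\mathcal S^{(0)},\ldots,\mathcal S^{(k)}\}$ (HoOMP-LS); or
\item the point $\mathcal W^{(k)}-L^{-1}\langle\nabla F(\mathcal W^{(k)}),\mathcal S^{(k)}\rangle\,\mathcal S^{(k)}$, where $L>0$ is a constant (HoMP-G).
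\end{enumerate}
Under rule 3), $\mathcal W^{(k)}$ is a combination of $\mathcal S^{(0)},\ldots,\mathcal S^{(k-1)}$. Thus each of the sets in 1)--3) contains the point in 4), whatever the value of $L$.

\subsection{Related work}\label{sec:related}
Geometric decay of the matching pursuit residual in finite dimensions goes back to Mallat and Zhang \cite{mz}. Wang et al.\ \cite{wang} obtained it for matrix completion by comparing the spectral and Frobenius norms. The methods above, the class of losses, and the use of coercivity to obtain $q$ are from \cite{yms}.

Several later analyses concern convex costs. Khanna, Tschannen and Jaggi \cite{ktj} treat squared distances in Hilbert spaces. Locatello et al.\ \cite{lktj} obtain a linear rate for strongly convex costs in terms of a directional width of the dictionary. Yao and Kwok \cite{yk} treat rank-one matrix pursuit, with separate linear rates for strongly convex costs and for least squares completion. They bound the corrective rules by the fixed step, and we use the same device. None of these linear rates covers the nonconvex losses allowed by Assumption~\ref{ass:loss}.

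The argument closest to ours is Polyak's proof for gradient descent \cite{polyak}, in the short form of Karimi, Nutini and Schmidt \cite{kns}, who also treat greedy coordinate descent. Deriving gradient domination from the least eigenvalue of a Gram matrix is standard as well; see, e.g., \cite{lzb,mtb}. To apply \cite{kns} here, one would verify a Lipschitz estimate, verify gradient domination on a sublevel set, and then redo the descent argument for rank-one directions. Summing \eqref{eq:upper} and \eqref{eq:lower} does this work in one pass. We claim no new principle, and the saving concerns the result as a whole: for least squares completion alone, the original proof is already of comparable length.

\subsection{The approximation ratio of the selection step}
The convergence proof uses only \eqref{eq:select}, which is also a hypothesis of the theorems in \cite{yms}. For completeness, we show that the subroutine of \cite{yms} achieves it. For matrices, a leading singular pair gives $\rho=1$. A tensor of odd order is given an extra first mode of size one, and the notation then refers to the padded tensor. So let $N=2d\geq4$. The zero tensor needs no treatment, and for $\mathcal A\neq0$ the subroutine can be written as a loop.

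\begin{subroutine}\label{sub:select}
Set $\mathcal A_1=\mathcal A$. For $j=1,\ldots,d$:
\begin{enumerate}
\item Unfold $\mathcal A_j$ into a matrix $\mathbf A_j$ with $n_{2j-1}n_{2j}$ rows. Find unit vectors with $\mathbf A_j\mathbf v_j=\alpha_j\|\mathbf A_j\|_2\,\mathbf u_j$, where $0<\alpha_j\leq1$. The matrix $\mathbf A_d$ is a single column, and there $\mathbf v_d=1$ and $\alpha_d=1$.
\item Fold $\mathbf u_j$ into an $n_{2j-1}\times n_{2j}$ matrix $\mathbf U_j$, and take a leading singular pair $(\mathbf x_{2j-1},\mathbf x_{2j})$ of $\mathbf U_j$.
\item Contract the first two modes of $\mathcal A_j$ with $\mathbf x_{2j-1}$ and $\mathbf x_{2j}$, and call the result $\mathcal A_{j+1}$.
\end{enumerate}
Return $\mathcal S=\mathbf x_1\otimes\cdots\otimes\mathbf x_{2d}$.
\end{subroutine}
Exact leading singular vectors in Step 1) correspond to $\alpha_j=1$.

\begin{proposition}\label{prop:ratio}
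Let $n=\max_i n_i$ and $\nu_j=\min\{n_{2j-1},n_{2j}\}$, and suppose that $\alpha_1\cdots\alpha_{d-1}\geq\alpha>0$. Then $\langle\mathcal A,\mathcal S\rangle\geq\rho_*\|\mathbf A_{(1,2)}\|_2$, where
\[
\rho_*:=\alpha\Big(\prod_{j=1}^d\nu_j\prod_{i=3}^{2d-2}n_i\Big)^{-1/2}\ \geq\ \rho_0:=\alpha\,n^{2-3d/2}.
\]
\end{proposition}
\begin{IEEEproof}
Let $\mathbf p_j$ be the vectorization of $\mathbf x_{2j-1}\otimes\mathbf x_{2j}$. The entries of $\mathcal A_{j+1}$ are those of $\mathbf p_j^\top\mathbf A_j$, so by \eqref{eq:norms},
\[
\|\mathcal A_{j+1}\|_F\geq\mathbf p_j^\top\mathbf A_j\mathbf v_j=\alpha_j\|\mathbf A_j\|_2\|\mathbf U_j\|_2\geq\alpha_j\|\mathbf A_j\|_2/\sqrt{\nu_j}.
\]
Also $\|\mathbf A_j\|_2\geq\|\mathcal A_j\|_F/\sqrt{n_{2j-1}n_{2j}}$ for $1<j<d$, and $\|\mathbf A_d\|_2=\|\mathcal A_d\|_F$. Chaining these bounds proves the claim, since $\mathcal A_{d+1}$ is the nonnegative number $\langle\mathcal A,\mathcal S\rangle$. The products in $\rho_*$ have $3d-4$ factors in all, each at most $n$.
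\end{IEEEproof}
The ratio $\rho_0$ is that of \cite[Proposition 1]{yms}, and the displayed estimate is the core of the induction given there.

\section{Convergence rate analysis}\label{sec:lc}
We first prove the rate for the general cost \eqref{eq:cost}. The statements of \cite{yms} are then read off in subsections \ref{sec:ls} and \ref{sec:gen}.

\begin{theorem}[Linear convergence rate]\label{th:main}
Let $F$ be as in \eqref{eq:cost}, with a loss satisfying Assumption~\ref{ass:loss} and with $q$ as in \eqref{eq:lower}. Let $L\geq c_{\max}\lambda_{\max}$. If $\{\mathcal W^{(k)}\}$ is generated by any of the four rules, with selections satisfying \eqref{eq:select}, then for all $k\geq0$,
\[
F(\mathcal W^{(k+1)})\leq(1-\delta)F(\mathcal W^{(k)}),\qquad\delta=\frac{\rho^2q^2c_{\min}\lambda_{\min}}{n_1n_2L}.
\]
\end{theorem}
\begin{IEEEproof}
Put $\mathbf r=\Phi\mathcal W^{(k)}-\mathbf b$, $\mathbf s=\Phi\mathcal S^{(k)}$ and $g_i=c_i\ell'(r_i)$. Then $\nabla F(\mathcal W^{(k)})=\Phi^*\mathbf g$, the inner product in \eqref{eq:select} is $\gamma:=\langle\mathbf g,\mathbf s\rangle$, and $\sum_ic_is_i^2\leq c_{\max}\lambda_{\max}\leq L$. No rule does worse than the step in 4), so \eqref{eq:upper} gives
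\begin{equation}\label{eq:decrease}
F(\mathcal W^{(k+1)})\leq\sum_ic_i\,\ell\Big(r_i-\frac{\gamma}{L}s_i\Big)\leq F(\mathcal W^{(k)})-\frac{\gamma^2}{L}+\frac{\gamma^2}{2L^2}\sum_ic_is_i^2\leq F(\mathcal W^{(k)})-\frac{\gamma^2}{2L}.
\end{equation}
As this holds for every $k$, we have $c_{\min}\ell(r_i)\leq F(\mathcal W^{(k)})\leq F(0)$, and \eqref{eq:lower} applies to each $r_i$. With \eqref{eq:select} and \eqref{eq:norms}, it follows that
\begin{equation}\label{eq:dominate}
\frac{n_1n_2}{\rho^2}\,\gamma^2\geq\|\Phi^*\mathbf g\|_F^2\geq\lambda_{\min}\sum_ic_i^2\ell'(r_i)^2\geq2q^2c_{\min}\lambda_{\min}F(\mathcal W^{(k)}).
\end{equation}
Insert \eqref{eq:dominate} into \eqref{eq:decrease}.
\end{IEEEproof}

\subsection{The least squares loss}\label{sec:ls}
Here $q=1$. Rules 1)--3) do not involve $L$, so we may take $L=c_{\max}\lambda_{\max}$.

\subsubsection{Tensor completion}
Theorem~\ref{th:main} gives $\delta=\rho^2/(n_1n_2)$, which is \cite[Theorem 1]{yms}.

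\subsubsection{Multilinear multitask learning}
For both $F$ and $\hat G$, Theorem~\ref{th:main} gives
\begin{equation}\label{eq:mlmtl}
\delta=\frac{\rho^2\lambda_{\min}m_{\min}}{n_1n_2\lambda_{\max}m_{\max}}=\rho^2H\theta,\quad\text{where}\quad
\theta:=\frac{\lambda_{\min}m_{\max}^{-1}}{n_1n_2\lambda_{\max}\sum_tm_t^{-1}},\quad H:=\sum_{t=1}^T\frac{m_{\min}}{m_t}\geq1.
\end{equation}
The value printed in \cite[Theorem 2 and Corollary 1]{yms} is $\rho\theta$. The argument there squares \eqref{eq:select} without squaring $\rho$, and once repaired it yields $\rho^2\theta$. Formula \eqref{eq:mlmtl} improves the repaired value by the factor $H$, which equals $T$ for equal sample sizes. It also implies the printed value whenever $\rho H\geq1$. The next result examines the printed value for the ratio $\rho_0$ used in \cite{yms}.

\begin{proposition}[The printed rate for MLMTL]\label{prop:printed}
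Let the selections come from Subroutine~\ref{sub:select}, with $\alpha_1\cdots\alpha_{d-1}\geq\alpha>0$ at every iteration.
\begin{enumerate}
\item If $\alpha\geq n^{1-d/2}/n_{2d}$, and in particular if $\alpha=1$, the printed factor $1-\rho_0\theta$ is valid in \cite[Theorem 2]{yms}. It is then also valid in \cite[Corollary 1]{yms}, provided that $m_{\max}\leq n\,m_{\min}$.
\item Without a condition on $\alpha$, both statements are false.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) If $\mathbf X^t(\mathbf X^t)^\top\succ0$, then $m_t\leq D\leq n$. So in both cases $m_{\max}\leq n\,m_{\min}$, whence $H\geq T/n$. The mode of size $D$ is the first, or the second after padding, so $T\geq\nu_1n_3\cdots n_{2d}$. Therefore
\[
\rho_*^2H\geq\frac{\alpha^2n_{2d-1}n_{2d}}{n\,\nu_2\cdots\nu_d}\geq\frac{\alpha^2n_{2d}}{n^{d-1}}\geq\rho_0,
\]
and we apply \eqref{eq:mlmtl} with $\rho=\rho_*$.

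2) Take $\mathbb T=\mathbb R^{2\times2\times2\times2}$ and $\mathbf X^t=\mathbf I_2$ for all eight tasks, so that $\theta=1/32$. For $0<\epsilon\leq1/64$, choose the labels so that
\[
F(\mathcal W)=\tfrac14\|\mathcal W+2\mathcal A\|_F^2,\qquad\mathcal A=\mathbf e_1^{\otimes4}+\epsilon\,\mathbf e_2^{\otimes4}.
\]
With $\lambda=0$ we also have $\hat G=F$. Now $\nabla F(0)=\mathcal A$, and $\mathbf u_1=\mathbf v_1=\mathbf e_2\otimes\mathbf e_2$ is admissible in Step 1) with $\alpha_1=\epsilon$. It leads to $\mathcal S^{(0)}=\mathbf e_2^{\otimes4}$ and $\rho_0=\epsilon/2$. Each of rules 1)--3) lowers the cost from $1+\epsilon^2$ to $1$. The relative decrease is less than $\epsilon^2$, whereas $\rho_0\theta=\epsilon/64\geq\epsilon^2$.
\end{IEEEproof}

\subsection{General loss functions}\label{sec:gen}
The statements of \cite{yms} for HoMP-G contain an unspecified constant in $(0,1]$. We take it to be $\tilde q=q\sqrt\rho$.

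\subsubsection{Tensor completion}
The step constant in \cite{yms} is $L=1$. Theorem~\ref{th:main} gives $\delta=\rho\tilde q^2/(n_1n_2)$, which is \cite[Theorem 3]{yms}.

\subsubsection{Multilinear multitask learning}
The step constant in \cite{yms} is $L=\lambda_{\max}$, which is admissible because $c_{\max}\leq1$. Theorem~\ref{th:main} gives
\[
\delta=\frac{\rho\,\lambda_{\min}m_{\max}^{-1}\,\tilde q^2}{n_1n_2\lambda_{\max}}.
\]
For $F$ this is \cite[Theorem 4]{yms}, and for $\hat G$ it is \cite[Corollary 2]{yms}.

\begin{remark}
The factor $\sqrt\rho$ in $\tilde q$ is necessary up to a constant. Complete the fully observed tensor $\mathcal B=-\mathcal A$ under the least squares loss, with $\mathcal A$ and $\mathcal S^{(0)}$ as in the last proof. The first relative decrease is again less than $\epsilon^2=4\rho_0^2$. Hence any valid value $\delta=\rho_0\tilde q^2/4$ must have $\tilde q<4\sqrt{\rho_0}$.
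\end{remark}

\section{Conclusion}\label{sec:con}
The linear convergence of higher order matching pursuit follows from summing two scalar inequalities over the residuals. The problem enters only through the weights and the extreme eigenvalues of $\Phi\Phi^*$, and the updating rule only through a comparison with one trial step. The single resulting bound replaces the four separate analyses in \cite{yms}, and it corrects the rate for least squares multitask learning.

\end{document}
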